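\documentclass[11pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\imp}{imp}
\DeclareMathOperator{\mix}{mix}
\DeclareMathOperator{\spl}{spl}
\DeclareMathOperator{\rk}{rk}

\begin{document}

\title[Phase Coexistence for FKG Models]{Phase Coexistence for FKG Models without Symmetry or Decay of Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60K35, 82B26, 05C80}

\begin{abstract}
We ask when a large system satisfying the FKG lattice condition has a first-order phase transition. We prove that, for a translation-invariant measure of this kind in dimension $d\ge2$, local order implies global order. If, with a sufficiently large exponential rate, almost every site looks like one of two phases and agrees with its neighbors, then the whole torus of side $n$ is close to one phase, except with probability $\exp(-n^{d-1-\eps})$. Nothing is assumed about the range, decay or form of the interaction, and neither reflection positivity nor a symmetry between the phases is used. We give three consequences. Under the lattice condition, the Peierls condition alone implies coexistence. At every subcritical temperature, coexistence in the Ising model survives all ferromagnetic perturbations of small energy per site, and at low temperature it survives all ferromagnetic perturbations. Finally, Cai's random Gaussian graphical model on spread-out lattices has a discontinuous infinite-volume limit and slow dynamics in every dimension $d\ge2$.
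\end{abstract}

\maketitle

\section{Introduction}

Cai (\cite{Cai}) proposed a joint law for the edges and the Gaussian node attributes of a network. Its edge marginal gives a graph with Laplacian $L$ the weight $\det(\alpha I+\beta L)^{-1/2}$. That paper verifies the FKG lattice condition, deduces the existence of an infinite-volume limit, and draws a parallel with the random-cluster model (\cite{Grimmett}). The parallel raises a question: can the feedback between edges and attributes make a large network jump from a sparse state to a dense one? The edge marginal offers little structure with which to answer it. Distant edges interact through the inverse of a matrix, a surface of present edges does not screen its interior, and no symmetry exchanges sparse and dense graphs. So it is natural to ask how much the lattice condition can do by itself.

The established methods for first-order transitions use other structure. Pirogov--Sinai theory (\cite{PS}) needs interactions of finite range, or of sufficiently fast decay (\cite{Park}). Chessboard estimates (\cite{FILS,KS,BKgap}) need reflection positivity. For the closely related gradient model of \cite{BK}, Buchholz (\cite{Buchholz}) proved the lattice condition and obtained coexistence from planar duality. Usuki (\cite{Usuki}) treats small long-range perturbations of the low-temperature Ising model that respect the spin-flip symmetry. Some restriction is unavoidable, because a general perturbation of arbitrarily small energy per site can destroy a first-order transition (\cite{DvE,Sokal}).

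In this paper we show that the lattice condition can replace all of this structure. Our main result (Section 2) assumes translation invariance and a single large-deviation bound, at a single scale, which says that disagreements between neighbors are sparse. It concludes that the system is ordered at every scale. The hypothesis requires the energy only up to an error proportional to the volume. This makes it easy to check, and makes it stable under perturbations with no decay at all.

The proof imitates the way reflections are used to spread a rare defect over a torus, with unions and intersections of configurations in place of reflections. Section 3 gives an entropy inequality for such operations. It is a form of the Ahlswede--Daykin inequality and its extension to many functions (\cite{AD,RS,AK}), proved with the sequential coupling of \cite{GRST}. A related sequential variational principle is used for approximate counting in \cite{LY}. The new steps are in Sections 4 and 5. The first turns rare mixed blocks into frequent ones, using unions of intersections modeled on the tribes function of \cite{BL}. The second turns a coarse pattern of domains into a fine one by majority votes, and combines the two steps in an induction on scales. Section 6 treats the Peierls condition and the Ising model, and Section 7 returns to the network model.

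\section{FKG Models and the Main Theorem}

Let $d\ge2$, let $n\ge2$ be a power of two, and put $\T=(\Z/n\Z)^d$. Each $x\in\T$ carries a \emph{cell} of $q$ binary variables, so that configurations are elements of $\Omega=\{0,1\}^{\T\times\{1,\dots,q\}}$. By an \emph{FKG model} we mean a probability measure $\mu$ on $\Omega$ which is invariant under the translations of $\T$ and satisfies
\begin{equation}\label{fkg}
\mu(\sigma\vee\sigma')\,\mu(\sigma\wedge\sigma')\ge\mu(\sigma)\,\mu(\sigma'),\qquad\sigma,\sigma'\in\Omega .
\end{equation}
The \emph{density} $\bar\sigma(B)$ of $B\subset\T$ is the average of the variables in its cells, and $\bar\sigma=\bar\sigma(\T)$. A \emph{scale} is a power of two $r$ with $1\le r\le n$. The \emph{$r$-blocks} are the $(n/r)^d$ cubes $rz+\{0,\dots,r-1\}^d$. We write $B_r$ for a uniformly chosen $r$-block, independent of everything else.

Fix $0\le\rho_-\le\rho_+\le1$ and $\kappa>0$. Call $x$ \emph{regular} if the densities of the $2^d$ cells in $x+\{0,1\}^d$ are all within $\kappa$ of $\rho_-$, or all within $\kappa$ of $\rho_+$. Let $N_\kappa(\sigma)$ be the number of irregular points. Our assumption of local order is
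\begin{equation}\label{H}
\mu(N_\kappa\ge\kappa n^d)\le\exp(-n^d/\kappa).
\end{equation}
The \emph{cost} of a probability measure $\nu$ on $\Omega$ is its relative entropy per cell,
\[
c(\nu)=n^{-d}\sum_\sigma\nu(\sigma)\log\frac{\nu(\sigma)}{\mu(\sigma)}\ \ge0 .
\]
The cost of a random configuration is the cost of its law.

\begin{thm}\label{main}
For every $d\ge2$ and $\eps>0$ there is $\kappa=\kappa(d,\eps)>0$ with the following property. Let $n$, $q$ and $\rho_\pm$ be arbitrary, and let $\mu$ be an FKG model satisfying \eqref{H}. Then, for every scale $r$ and every $\nu$ with $c(\nu)\le r^{-1-\eps}$,
\begin{equation}\label{pure}
E_\nu\dist\big(\bar\sigma(B_r),\{\rho_-,\rho_+\}\big)\le\eps .
\end{equation}
In particular,
\begin{equation}\label{tail}
\mu\big(\dist(\bar\sigma,\{\rho_-,\rho_+\})>\eps\big)\le\exp(-n^{d-1-\eps}).
\end{equation}
\end{thm}

To get \eqref{tail}, apply \eqref{pure} with $r=n$ to $\mu$ conditioned on the event in question. We say that $\mu$ is \emph{$\eps$-bimodal between $\rho_-$ and $\rho_+$} if \eqref{tail} holds and each of the two events $|\bar\sigma-\rho_\pm|\le\eps$ has probability at least $1/3$.

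\begin{cor}\label{bimodal}
In Theorem \ref{main}, suppose also that $\rho_+-\rho_-\ge10\eps$, that $E_\mu\bar\sigma=(\rho_-+\rho_+)/2$, and that $n\ge n_0(d,\eps)$. Then $\mu$ is $\eps$-bimodal.
\end{cor}
\begin{proof}
By \eqref{tail} and the value of the mean, each event has probability at least $1/2-\eps/(\rho_+-\rho_-)-o(1)$.
\end{proof}

Bimodality is the finite-volume form of a first-order transition. An external field of order $1/(qn^d)$ moves the mean density across nearly the whole gap, and any limiting pressure has a corner.

Sections 3--5 prove \eqref{pure}. We may assume $\eps\le1/2$. Throughout these sections $\mu$ is fixed,
\[
\delta=2^{-d-6},\qquad\text{and}\qquad\kappa\le\eps\delta/10 .
\]
The entropy inequality $\nu(F)\log(1/\mu(F))\le n^dc(\nu)+\log2$ and \eqref{H} give
\begin{equation}\label{irr}
E_\nu N_\kappa\le3\kappa n^d\quad\text{whenever }c(\nu)\le1 .
\end{equation}
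This is the only use of \eqref{H}. By convexity it follows that, for such $\nu$, the mean distance from $\bar\sigma(B_r)$ to the interval $[\rho_-,\rho_+]$ is at most $4\kappa$. This proves \eqref{pure} if $\rho_+-\rho_-\le\eps$. So we assume $\rho_+-\rho_->\eps$ and put
\[
u(\sigma,B)=\frac{\bar\sigma(B)-\rho_-}{\rho_+-\rho_-}\in[-1/\eps,1/\eps].
\]
We omit $B$ when it is clear. The function $u$ is increasing in $\sigma$, and
\begin{equation}\label{mod}
u(\sigma\vee\sigma')+u(\sigma\wedge\sigma')=u(\sigma)+u(\sigma').
\end{equation}

The \emph{phase} of a block is $1$ if $u\ge1/2$ and $0$ otherwise. An $r$-block is \emph{split} if it contains $(r/2)$-blocks of both phases. Define
\begin{gather*}
\imp_r(\nu)=E_\nu\dist\big(u(\sigma,B_r),\{0,1\}\big),\qquad
\spl_r(\nu)=P_\nu(B_r\text{ is split}),\\
\mix_r(\nu,\theta)=P_\nu\big(\theta\le u(\sigma,B_r)\le1-\theta\big).
\end{gather*}
Comparing $u$ on a $2r$-block with the average phase of its sub-blocks gives
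\begin{equation}\label{rec}
\imp_{2r}(\nu)\le\imp_r(\nu)+\spl_{2r}(\nu).
\end{equation}
If all points of a block are regular, then $u$ is within $\kappa/\eps<\delta$ of the same value, $0$ or $1$, in all its cells. Hence \eqref{irr} implies, for $c(\nu)\le1$,
\begin{equation}\label{base}
\imp_1(\nu)\le4\kappa/\eps,\qquad\spl_r(\nu)\le3\kappa r^d,\qquad\mix_r(\nu,\delta)\le3\kappa r^d .
\end{equation}
These bounds handle any bounded range of scales.

\section{Sorting Several Copies}

For configurations $S_1,\dots,S_M$, let $S_{(1)}\ge\dots\ge S_{(M)}$ be obtained by sorting the $M$ values of each variable. Thus $S_{(1)}$ is the join and $S_{(M)}$ is the meet. Put
\[
c_r(\nu)=c(\nu)+2r^{-d}.
\]
Call $\nu$ \emph{$r$-periodic} if it is invariant under translations by $r\Z^d$. Averaging over these translations does not raise the cost and does not change statistics averaged over $r$-blocks. When working at scale $r$, we may and will assume that measures are $r$-periodic.

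\begin{lem}\label{sort}
Let $\nu$ be $r$-periodic, and divide the real line into at most three classes. Let the \emph{pattern} of $\sigma$ record the class of $u(\sigma,B)$ for every $r$-block $B$. There are independent random elements $U,\xi_1,\xi_2,\dots$, with the $\xi_k$ identically distributed, and a map $\Psi$ such that $S_k=\Psi(\xi_k,U)$ has law $\nu$ and pattern $\xi_k$, and
\begin{equation}\label{sorted}
\sum_{j=1}^Mc(S_{(j)})\le Mc_r(\nu)\quad\text{for every }M .
\end{equation}
\end{lem}
\begin{proof}
Let $\xi_k$ have the law of the pattern under $\nu$, and let $\nu^\xi$ be $\nu$ conditioned on the pattern $\xi$. Writing $H$ for entropy,
\[
Ec(\nu^{\xi_1})=c(\nu)+n^{-d}H(\xi_1)\le c(\nu)+r^{-d}\log3\le c_r(\nu).
\]
Order the variables, and let $U=(U_i)$ be independent and uniform on $[0,1]$. Generate $S_k$ sequentially by $S_k(i)=1\{U_i\le p_{k,i}\}$, where $p_{k,i}$ is the $\nu^{\xi_k}$-probability that variable $i$ equals $1$, given the earlier values of $S_k$.

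Fix $\xi_1,\dots,\xi_M$. Then $p_{k,i}$ is a function of $U_{<i}$, and $S_{(j)}(i)=1\{U_i\le p_{(j),i}\}$, where $p_{(j),i}$ is the $j$th largest of the $p_{k,i}$. With $h$ the binary entropy function,
\[
\sum_jH(S_{(j)})\ge\sum_{j,i}H(S_{(j)}(i)\mid U_{<i})=\sum_{j,i}Eh(p_{(j),i})=\sum_{k,i}Eh(p_{k,i})=\sum_kH(S_k).
\]
Sorting can be done by repeatedly replacing two configurations with their join and meet. So \eqref{fkg} gives $\prod_j\mu(S_{(j)})\ge\prod_k\mu(S_k)$. By the last two inequalities, the conditional laws of the $S_{(j)}$ have total cost at most $\sum_kc(\nu^{\xi_k})$. Now average over the $\xi_k$ and use the convexity of $c$.
\end{proof}

We call the $S_k$ \emph{coupled copies} of $\nu$. Since costs are nonnegative, the join or meet $S$ of $M$ coupled copies satisfies
\begin{equation}\label{join}
c(S)\le Mc_r(\nu),\qquad c_r(S)\le2Mc_r(\nu).
\end{equation}
Until the end of Section 4 we write $u(S)=u(S,B_r)$ and $\omega=(U,B_r)$. Two facts will be used repeatedly. Given $\omega$, the copies are independent and identically distributed. Also, by periodicity, the class of $u(S_k)$ is independent of $\omega$ and the other copies taken together.

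As a first application, values of $u$ well outside $[0,1]$ are very rare.

\begin{lem}\label{over}
For every $\nu$ and $r$, each of the events $u>1+\delta$ and $u<-\delta$ has probability at most $2c_r(\nu)$.
\end{lem}
\begin{proof}
Let $Q=P_\nu(u>1+\delta)>0$, make $(1+\delta,\infty)$ a class, and put $M=\lceil1/Q\rceil\le2/Q$. The join $S$ of $M$ coupled copies has $u(S)>1+\delta$ with probability at least $1-(1-Q)^M\ge1/2$. By convexity,
\[
\imp_1(S)\ge E\dist(u(S),[0,1])\ge\delta/2>4\kappa/\eps .
\]
So \eqref{base} and \eqref{join} give $1<c(S)\le2c_r(\nu)/Q$. For the other event use meets.
\end{proof}

\section{From Rare Mixed Blocks to Frequent Ones}

In this section the scale $r$ is fixed. Given a cheap measure with a few mixed blocks, we want a cheap measure with many. A join of many copies will not do, since the blocks in phase $1$ cover the mixed ones. We therefore take a meet first. Small impurities in the other copies may accumulate and spoil the construction. The next lemma shows that, if they do, they create mixed blocks of their own.

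\begin{lem}\label{round}
Let $\delta\le\theta\le1/25$, let $m\ge1$ be an integer, and let $0<\gamma\le1/m$. Suppose that $\mix_r(\nu,5\theta)\ge\gamma$ and $c_r(\nu)\le10^{-4m}\gamma$. Then there is $\nu'$ with $c_r(\nu')\le10^{4m}c_r(\nu)$ such that
\[
\mix_r(\nu',\theta)\ge\frac{m\gamma}{100}\qquad\text{or}\qquad\mix_r(\nu',1/5)\ge\frac1{100m}.
\]
\end{lem}
\begin{proof}
Call a configuration \emph{small} if $u<\theta$, \emph{full} if $u>1-3\theta$, and \emph{middling} otherwise. If $m=1$ or $\mix_r(\nu,3\theta)\ge1/2$, take $\nu'=\nu$. Otherwise one of the events $u>1-3\theta$ and $u<3\theta$ has probability at least $1/4$. Exchanging $0$ and $1$ preserves our assumptions and replaces $u$ by $1-u$, so we may suppose it is the first.

\emph{Step 1: meets.} Take coupled copies of $\nu$ for the classes $(1-3\theta,\infty)$, $[5\theta,1-5\theta]$ and the remainder. Put $T_i=S_1\wedge\dots\wedge S_i$, and let $a_i$ and $F_i$ be the probabilities that $T_i$ is full and middling. By Lemma \ref{over} and \eqref{join}, the event $u(S_1\vee\dots\vee S_m)>1+\theta$ has probability at most
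\[
\zeta=4mc_r(\nu)\le m\gamma8^{-m}/2 .
\]
Off this event, \eqref{mod} gives $u(S\wedge S')\ge u(S)+u(S')-1-\theta$ for any meets $S,S'$ of these $m$ copies.

Suppose first that $a_i\ge a_{i-1}/8$ for $2\le i\le m$, so that $a_m\ge8^{-m}$. For $k\le m$, consider the event that $u(S_k)\in[5\theta,1-5\theta]$ and the meet of the other $m-1$ copies is full. These $m$ events are disjoint, and each has probability at least $\gamma a_{m-1}\ge\gamma a_m$. Off the exceptional event, each makes $T_m$ middling. Hence $F_m\ge m\gamma a_m-\zeta\ge m\gamma a_m/2$.

Otherwise let $i\le m$ be the first index with $a_i<a_{i-1}/8$. Then $a_{i-1}\ge8^{1-m}$. With probability at least $a_{i-1}/4$ both $T_{i-1}$ and $S_i$ are full, and then $u(T_i)\ge1-7\theta\ge\theta$ off the exceptional event. Hence $F_i\ge a_{i-1}/4-a_i-\zeta\ge a_{i-1}/16\ge a_i/2$.

In either case some $T_i$ has a law $\nu_1$ such that $F=P_{\nu_1}(\text{middling})$ and $Q=P_{\nu_1}(\text{not small})$ satisfy
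\[
F\ge m\gamma Q/3,\qquad Q\ge8^{-m}/2,\qquad c_r(\nu_1)\le2mc_r(\nu).
\]

\emph{Step 2: joins.} If $Q>1/2$, take $\nu'=\nu_1$. Otherwise choose a power of two $M$ with $1/4<MQ\le1/2$, so that $1\le M\le8^m$. Let $S_k$ now be coupled copies of $\nu_1$ for the classes small, middling and full, and put $V_i=S_1\vee\dots\vee S_i$. For $i\le M$ we have $c_r(V_i)\le4m8^mc_r(\nu)\le10^{4m}c_r(\nu)$, and $\nu'$ will be the law of one of these $V_i$. The event $u(S_1\wedge\dots\wedge S_M)<-\theta$ has probability at most
\[
\zeta'=8m8^mc_r(\nu)\le\min\{m\gamma,1/m\}/400,
\]
where we used $m\ge2$. Off this event,
\begin{equation}\label{sub}
u(S\vee S')\le u(S)+u(S')+\theta
\end{equation}
for any joins $S,S'$ of these $M$ copies.

Define $\tilde P$ by keeping the law of $\omega$ and, given $\omega$, conditioning each copy to be small. Being small is independent of $\omega$. So an event $A$ determined by $\omega,S_1,\dots,S_i$, with $i\le M$, satisfies
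\begin{equation}\label{tilde}
P(A,\ S_1,\dots,S_i\text{ small})=(1-Q)^i\tilde P(A)\ge\tilde P(A)/2 .
\end{equation}
One of the following three cases holds.

(a) $\tilde P(u(V_M)<\theta)\ge1/3$. For $k\le M$, consider the event that $S_k$ is middling and the join of the other $M-1$ copies, if there are any, is small. These events are disjoint, and by \eqref{tilde} each has probability at least $F/6$. By \eqref{sub}, each gives $\theta\le u(V_M)\le1-\theta$ off the exceptional event. Thus
\[
\mix_r(V_M,\theta)\ge MF/6-\zeta'\ge m\gamma/72-\zeta'\ge m\gamma/100 .
\]

(b) $\tilde P(\theta\le u(V_M)<1/5)\ge1/3$. Then $\mix_r(V_M,\theta)\ge1/6$ by \eqref{tilde}.

(c) $\tilde P(u(V_M)\ge1/5)\ge1/3$. Let $\tau$ be the least $i$ with $u(V_i)\ge1/5$, and let $\tau'\le\infty$ be the least $i$ with $u(S_{\tau+1}\vee\dots\vee S_{\tau+i})\ge1/5$. Under $\tilde P$, given $\omega$ and a finite value of $\tau$, the variable $\tau'$ has the law of $\tau$ given $\omega$. By symmetry,
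\[
\tilde P(\tau\le M,\ \tau'\ge\tau)\ge\tfrac12\tilde P(\tau\le M)\ge1/6 .
\]
On this event, some power of two $i\le M$ satisfies $\tau\le i<2\tau\le\tau+\tau'$. There are at most $3m+1\le4m$ powers of two up to $M$. So one of them has $\tilde P(\tau\le i<\tau+\tau')\ge1/(24m)$, and this event is determined by $\omega,S_1,\dots,S_i$. When it occurs and these copies are small, split $V_i$ into $V_{\tau-1}$, $S_\tau$ and the join of the remaining copies. Off the exceptional event, \eqref{sub} gives $1/5\le u(V_i)\le2/5+3\theta\le4/5$. Therefore
\[
\mix_r(V_i,1/5)\ge1/(48m)-\zeta'\ge1/(100m).\qedhere
\]
\end{proof}

\begin{prop}\label{amplify}
Let $0<\gamma\le1$. If $\mix_r(\nu,25\delta)\ge\gamma$ and $e^{40/\sqrt\gamma}c_r(\nu)\le1$, then there is $\nu'$ with
\[
\mix_r(\nu',\delta)\ge10^{-5},\qquad c(\nu')\le e^{40/\sqrt\gamma}c_r(\nu).
\]
\end{prop}
\begin{proof}
Apply Lemma \ref{round} with $\theta=5\delta$ and $m=\lfloor\gamma^{-1/2}\rfloor$. Both alternatives give a measure with $\mix_r(\cdot,5\delta)\ge g$, where $g=\sqrt\gamma/200$.

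If $g>1/200$ we stop. Otherwise apply the lemma with $\theta=\delta$, with $g$ in place of $\gamma$, and with $m=\lfloor1/(200g)\rfloor\ge1/(400g)$. The first alternative gives $\mix_r(\cdot,\delta)\ge1/40000$, and we stop. The second gives $\mix_r(\cdot,5\delta)\ge2g$, and we repeat this paragraph with $2g$ in place of $g$.

The values of $m$ used sum to at most $3/\sqrt\gamma$, so $c_r$ grows by a factor of at most $10^{12/\sqrt\gamma}$. The cost hypothesis of the lemma holds at every application, because $g\ge\gamma/200$ throughout and $10^{12/\sqrt\gamma}\cdot200/\gamma\le e^{40/\sqrt\gamma}$.
\end{proof}

The square root in this bound matters. It will make the errors summable over scales.

\section{From One Scale to All Scales}

For $z\in\Z^d$, let $D_z(\nu)$ be the probability that $B_r$ and $B_r+rz$ have different phases. Put $D(\nu,K)=\max_{|z|_\infty\le K}D_z(\nu)$. Since $D_{z+z'}\le D_z+D_{z'}$, we have, for positive integers $k$ and $K$,
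\begin{equation}\label{tri}
D(\nu,kK)\le kD(\nu,K).
\end{equation}
The next lemma makes domain walls more frequent, at a cost that is proportional to the gain.

\begin{lem}\label{walls}
Let $s\ge5$ be an integer. Suppose that every measure of cost at most $b$ has $\imp_r\le1/(64s^2)$. If $c_r(\nu)\le b/s^2$ and $D_z(\nu)\ge1/s^2$, then there is $\nu'$ with $c_r(\nu')\le sc_r(\nu)$ and $D_z(\nu')\ge1/(64s)$.
\end{lem}
\begin{proof}
Take $M=s^2$ coupled copies, with the two phases as classes. Let $Y$ and $Y'$ count the copies in phase $1$ on $B=B_r$ and on $B'=B_r+rz$. By periodicity they are binomial with the same mean $y$, and $Y-Y'$ is a sum of $M$ independent symmetric variables, each nonzero with probability at least $1/M$. Hence $P(Y\ne Y')\ge(1-e^{-1})/2>5/16$. By Chebyshev's inequality, both $Y$ and $Y'$ are within $2s$ of $y$, except with probability at most $1/8$.

By \eqref{sorted}, all $S_k$ and all $S_{(j)}$ have cost at most $b$. Consider the $2M$ distances from their values of $u$ on $B$ to $\{0,1\}$. By Markov's inequality these sum to less than $1$, except with probability at most $1/32$. We have $\sum_ku(S_k,B)=\sum_ju(S_{(j)},B)$, so in that case the two lists contain equally many configurations in phase $1$. As the second list is ordered, $S_{(j)}$ then has phase $1$ on $B$ exactly when $j\le Y$. The same argument applies to $B'$.

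Choose a set $J\subset\{1,\dots,M\}$ of size $5s$ containing all indices within $2s$ of $y$. With probability at least $5/16-1/8-1/16=1/8$, the index $j=\max\{Y,Y'\}$ lies in $J$ and $S_{(j)}$ has different phases on $B$ and $B'$. Let $\nu'$ be the average of the laws of $S_{(j)}$, $j\in J$. Then $D_z(\nu')\ge1/(40s)$. By \eqref{sorted} and convexity, $c_r(\nu')\le(s/5+1)c_r(\nu)\le sc_r(\nu)$.
\end{proof}

Put $\lambda=1+\eps/2\le5/4$. We will prove the following statement by induction on the scale $R$:
\begin{equation}\label{P}
\mix_R(\nu,\delta)<10^{-5}\quad\text{for every $\nu$ with }c(\nu)\le R^{-\lambda}.
\end{equation}
We first show that it supplies the hypothesis of Lemma \ref{walls}, with a bound that does not deteriorate with the scale.

\begin{lem}\label{purity}
For every $\eta>0$ there is $\Lambda=\Lambda(d,\eta)\ge1$ such that the following holds if $\kappa\le\kappa_1(d,\eps,\eta)$. If \eqref{P} holds at all scales $R\le r$, then every $\nu$ with $c(\nu)\le r^{-\lambda}/\Lambda$ satisfies $\imp_R(\nu)\le\eta$ for $1\le R\le r$ and $\spl_R(\nu)\le\eta$ for $2\le R\le r$.
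\end{lem}
\begin{proof}
By \eqref{rec}, it is enough to bound $\imp_1(\nu)+\sum_{2\le R\le r}\spl_R(\nu)$, the sum being over scales. Put $y_R=R^{-\lambda}/c_R(\nu)$. Since $d-\lambda\ge1/2$,
\[
y_R\ge\tfrac13\min\{\Lambda r/R,\sqrt R\}.
\]
Take $\Lambda$ and $r_0$ so large that $y_R\ge e^{40}$ for $r_0<R\le r$. For such $R$ let $\gamma=(40/\log y_R)^2$, so that $e^{40/\sqrt\gamma}c_R(\nu)=R^{-\lambda}$. Proposition \ref{amplify} and \eqref{P} show that $\mix_R(\nu,25\delta)<\gamma$.

Suppose an $R$-block is split and all its $2^d$ sub-blocks have $u\in[-\delta,1+\delta]$. Then on the whole block both $u$ and $1-u$ are at least $2^{-d-1}-\delta\ge25\delta$. Using Lemma \ref{over} and $c_{R/2}(\nu)\le2^dc_R(\nu)\le2^d/y_R$, we get
\[
\spl_R(\nu)\le\gamma+2^{d+2}c_{R/2}(\nu)\le C/(\log y_R)^2,
\]
with $C$ depending only on $d$. As $R$ runs over powers of two in $(r_0,r]$, these bounds sum to at most $C'(1/\log\Lambda+1/\log r_0)$. This is at most $\eta/2$ for large $\Lambda$ and $r_0$. By \eqref{base}, the remaining terms total at most $\eta/2$ when $\kappa$ is small.
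\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We choose constants depending only on $d$ and $\eps$, in the following order. Let $s$ be a power of two so large that $k=s/64$ and $\eta=1/(64s^2)$ satisfy
\[
k\ge4,\qquad s\le k^{1+\eps/4},\qquad\eta\le\eps,\qquad2^{-d}(10^{-5}\delta-\eta)\ge1/(64s).
\]
Let $\Lambda$ be given by Lemma \ref{purity}. Choose $K=k^p$ with $K^{\eps/4}\ge8s\Lambda$, and then $r_1$ with $2r_1^{\lambda-d}\le K^{-\lambda}$. Finally take $\kappa$ so small that Lemma \ref{purity} applies and that \eqref{base} gives \eqref{P} for all $R\le Kr_1$.

Let $R>Kr_1$, assume \eqref{P} at all smaller scales, and put $r=R/K$ and $b=(2r)^{-\lambda}/\Lambda$. By Lemma \ref{purity} at scale $2r$,
\begin{equation}\label{ind}
\imp_r\le\eta\ \text{ and }\ \spl_{2r}\le\eta\quad\text{for all measures of cost at most }b .
\end{equation}
Suppose $\nu$ violates \eqref{P} at scale $R$. Then $c_r(\nu)\le2K^{-\lambda}r^{-\lambda}$ and $s^p\le K^{1+\eps/4}$, so
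\begin{equation}\label{budget}
s^{p+1}c_r(\nu)\le2sK^{-\eps/4}r^{-\lambda}\le b .
\end{equation}
Let $f$ be the fraction of the $r$-blocks in $B_R$ that have phase $1$. By \eqref{ind}, $E_\nu|f-u(\sigma,B_R)|\le\eta$. Therefore
\[
E_\nu\,2f(1-f)\ge E_\nu\min\{f,1-f\}\ge10^{-5}\delta-\eta .
\]
The left side is the probability that two $r$-blocks chosen independently in $B_R$ have different phases. It is at most $K^{-d}\sum_{|z|_\infty<K}D_z(\nu)\le2^dD(\nu,K)$. Hence $D(\nu,K)\ge1/(64s)$.

By \eqref{tri}, $D(\nu,K/k)\ge1/(64sk)=1/s^2$. Lemma \ref{walls} now gives $\nu_1$ with $D(\nu_1,K/k)\ge1/(64s)$ and $c_r(\nu_1)\le sc_r(\nu)$. By \eqref{budget}, this step can be performed $p$ times. The result is a measure $\nu_p$, which we may take $r$-periodic, with $c(\nu_p)\le b$ and $D(\nu_p,1)\ge1/(64s)$. For $|z|_\infty\le1$, some pair $B$, $B+rz$ lies inside any given $2r$-block. So $\spl_{2r}(\nu_p)\ge1/(64s)>\eta$, which contradicts \eqref{ind}.

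Thus \eqref{P} holds at all scales. Now let $r$ be any scale and $c(\nu)\le r^{-1-\eps}$. If $r^{\eps/2}\ge\Lambda$, Lemma \ref{purity} gives $\imp_r(\nu)\le\eps$. For the boundedly many other scales this follows from \eqref{rec} and \eqref{base}, after decreasing $\kappa$. Since $\rho_+-\rho_-\le1$, we obtain \eqref{pure}.
\end{proof}

\section{The Peierls Condition and the Ising Model}

A real function $W$ on $\Omega$ is \emph{supermodular}, or ferromagnetic, if $e^W$ satisfies \eqref{fkg}. Examples are nonnegative combinations of the indicators that $\sigma\equiv1$ on $A$ or that $\sigma\equiv0$ on $A$, over sets $A$ of any size and shape. Write $|\sigma|$ for the number of ones. Let $N(\sigma)$ be the number of points $x$ such that $\sigma$ is not constant on the cells of $x+\{0,1\}^d$.

\begin{prop}\label{peierls}
Let $0<\eps\le1/10$ and $q\ge1$. There is $\tau_0=\tau_0(d,q,\eps)$ with the following property. Let $\Phi$ be translation invariant, with $-\Phi$ supermodular, and suppose that $\Phi$ vanishes on the two constant configurations and satisfies the Peierls condition $\Phi\ge\tau_0N$. Then the measure proportional to $e^{-\Phi(\sigma)+h|\sigma|}$ satisfies \eqref{tail} with $\rho_-=0$, $\rho_+=1$ for every $h$. If $n\ge n_0(d,\eps)$, it is $\eps$-bimodal for some $h$.
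\end{prop}
\begin{proof}
One of the constant configurations has weight at least $e^{h|\sigma|}$, so $\sigma$ has probability at most $e^{-\Phi(\sigma)}$. Since $N_\kappa\le N$, the probability in \eqref{H} is at most $(2^qe^{-\tau_0\kappa})^{n^d}$. So \eqref{H} holds for large $\tau_0$. For the last claim choose $h$ with mean density $1/2$ and use Corollary \ref{bimodal}.
\end{proof}

Now let $\pi$ be the nearest-neighbor Ising measure on $(\Z/L\Z)^d$, with spins $2\sigma_x-1$, coupling $J$ and no field. Let $J_c$ be the critical coupling, $m^*=m^*(J)$ the spontaneous magnetization, and $M=\sum_x(2\sigma_x-1)$. For a translation-invariant supermodular function $W$, let $\mu_h$ be proportional to $\pi e^{W+hM}$.

To reach all $J>J_c$ we use Pisztora's coarse graining (\cite{Pisztora}) for the random-cluster representation of $\pi$. It holds for all $J>J_c$, by \cite{Bod1,Bod2} for $d\ge3$ and by \cite{CM} for $d=2$. We need it in this form. Fix $\eta>0$, and divide a cube of side $6\ell$ into cubes of side $\ell$. With probability tending to one as $\ell\to\infty$, uniformly in the boundary condition, one cluster has density within $\eta$ of $m^*$ in each of the $2^d$ central cubes, and all other clusters meeting those cubes have diameter at most $\eta\ell$.

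\begin{thm}\label{ising}
Let $d\ge2$, and let $W$ be translation invariant and supermodular.

(a) For $J>J_c$ and $0<\eps\le m^*/10$ there are $\ell$ and $n_1$, not depending on $W$, such that the following holds. If $L=n\ell$ with $n\ge n_1$, and $\max|W|\le\ell^{-d}L^d$, then some $\mu_h$ is $\eps$-bimodal between $(1-m^*)/2$ and $(1+m^*)/2$.

(b) If $0<\eps\le1/10$, $J\ge J_0(d,\eps)$ and $L=n\ge n_0(d,\eps)$, then some $\mu_h$ is $\eps$-bimodal between $0$ and $1$, whatever the size of $W$.
\end{thm}
\begin{proof}
(a) Take cubes of side $\ell$ as cells, $\rho_\pm=(1\pm m^*)/2$, and $\kappa=\kappa(d,\eps)$. The spins are obtained by giving the clusters independent fair signs. On the coarse-graining event, the small clusters contribute a variable of mean zero and variance $O(\eta^d)$ to the magnetization of a central cell. The cubes of side $6\ell$ around points that are congruent modulo $8$ are disjoint. So, for any $p>0$, a small $\eta$ and a large $\ell$ ensure that any $j$ such points are all irregular with probability at most $p^j$. Hence $\pi(N_\kappa\ge\kappa n^d)\le2^{n^d}p^{\kappa n^d/8^d}$. We fix $\ell$ so that
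\[
\pi(N_\kappa\ge\kappa n^d)\le\exp\{-(1/\kappa+14/m^*)n^d\}.
\]
By Corollary \ref{bimodal}, $\pi$ is $\eps$-bimodal. Let $h$ minimize $\psi(h)=\log E_\pi e^{W+hM}$, so that $\mu_h$ has mean density $1/2$. As $|W|\le n^d$,
\[
\tfrac12|h|m^*L^d-n^d-\log3\le\psi(h)\le\psi(0)\le n^d .
\]
Thus $|h|L^d\le6n^d/m^*$, and $\mu_h\le e^{14n^d/m^*}\pi$. So $\mu_h$ is an FKG model satisfying \eqref{H}, and Corollary \ref{bimodal} applies.

(b) Subtract an affine function of $M$ so that $W$ vanishes on the constant configurations. Sorting the $n^d$ translates of any $\sigma$ produces only constant configurations, so supermodularity gives $n^dW(\sigma)\le0$. The Ising energy of $\sigma$ above the ground states is at least $2^{-d}JN(\sigma)$. Now apply Proposition \ref{peierls} with $q=1$.
\end{proof}

\section{The Random Gaussian Graphical Model}

On a finite graph, the model of \cite{Cai} gives the edge variables $a_{ij}\in\{0,1\}$ and the node variables $x_i\in\mathbb R$ the joint density proportional to
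\[
\exp\Big\{-\frac\alpha2\sum_ix_i^2-\frac\beta2\sum_{(i,j)}a_{ij}(x_i-x_j)^2\Big\}.
\]
With $t=\beta/\alpha$, the edge marginal is $\mu(a)\propto\det(I+tL(a))^{-1/2}$, where $L(a)$ is the Laplacian of the present edges. We use two facts from \cite[Sections 3 and 4]{Cai}. First, $\mu$ satisfies \eqref{fkg}. Second, given the other edges $a$, the edge $(i,j)$ is present with probability
\begin{equation}\label{edge}
\Big(1+\sqrt{1+(e_i-e_j)^T(t^{-1}I+L(a))^{-1}(e_i-e_j)}\,\Big)^{-1}.
\end{equation}
This lies between $1/(1+\sqrt{1+2t})$ and $1/2$, increases with $a$, and decreases with $t$. The \emph{network process} of \cite{Cai} alternately resamples all edges given the node variables, and all node variables given the edges.

As candidate edges we take all pairs in $\Z^d$ at $\ell^\infty$-distance between $1$ and $w$. The degree is $\Delta=(2w+1)^d-1$. Put $\ell=\lfloor w/2\rfloor$ and consider this graph on the torus of side $n\ell$, with $n\ge16$. Divide the torus into cubes of side $\ell$. Assign the edge $(i,i+z)$, with $z$ lexicographically positive, to the cube containing $i$. This makes $\mu$ an FKG model with $q=\ell^d\Delta/2$. We take $\rho_-=0$ and $\rho_+=1/2$.

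\begin{lem}\label{check}
For every $\kappa\in(0,1)$ there is $w_0(d,\kappa)$ such that \eqref{H} holds for all $w\ge w_0$, $t>0$ and $n\ge16$.
\end{lem}
\begin{proof}
Let $v=(n\ell)^d$ and $T=\max\{t,1\}$, and let $\rk(a)$ be $v$ minus the number of components of $a$. The matrix $L(a)$ has $\rk(a)$ nonzero eigenvalues. Each is at most $2\Delta$, and their product is at least $1$ by the matrix-tree theorem. Hence
\[
T^{\rk(a)}\le\det(I+tL(a))\le T^{\rk(a)}(1+2\Delta)^v .
\]
The normalizing constant is therefore at least $(1+2\Delta)^{-v/2}\max\{1,2^\Delta/T\}^{v/2}$, and
\begin{equation}\label{rank}
\mu(a)\le(1+2\Delta)^{v/2}\,2^{-\Delta\rk(a)/2}.
\end{equation}

Let $\mathcal P$ be the partition of the nodes into components. Give all isolated nodes one common label, and give every other component its own label. Let $Y$ count the candidate edges inside components, and $X$ those whose ends have different labels. For a non-isolated node $i$ in a component $C$, let $f_i$ be the fraction of its $\Delta$ candidate neighbors that lie in $C$. Then $|C|\ge\max\{2,f_i\Delta\}$. Treating $f_i\le\Delta^{-1/2}$ and $f_i>\Delta^{-1/2}$ separately gives
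\[
1-1/|C|-f_i\ge(1-f_i)/2-\Delta^{-1/2}.
\]
Sum over these nodes and multiply by $\Delta/2$. This gives $\Delta\rk(a)/2\ge Y+X/4-v\sqrt\Delta/2$.

There are at most $(1+\Delta)^v$ possible partitions, since each is determined by a rooted spanning forest. Let $P_{\mathcal P}$ put independent fair bits on the $Y$ internal edges and zeros elsewhere. By \eqref{rank}, every event $A$ satisfies
\begin{equation}\label{part}
\mu(A)\le e^{o(q)n^d}\max_{\mathcal P}2^{-X/4}P_{\mathcal P}(A),
\end{equation}
where $o(q)/q\to0$ as $w\to\infty$, uniformly in $t$ and $n$.

Let $\eta=2^{-d-3}\kappa$. Call $x\in\T$ \emph{tidy} if a single label is carried by a fraction at least $1-\eta$ of the nodes in every cube within $\ell^\infty$-distance $4$ of $x$. Distinct nodes in equal or adjacent cubes are candidate neighbors. If $x$ is untidy, then either one of these cubes has no label with share $1-\eta$, or two adjacent ones have different such labels. In both cases they contain at least $\eta\ell^{2d}/2$ of the edges counted by $X$. Since $q=O(\ell^{2d})$, the presence of $\kappa n^d/2$ untidy points forces $X\ge c_1qn^d$, with $c_1=c_1(d,\kappa)>0$.

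If $x$ is tidy, then in each cell of $x+\{0,1\}^d$ all but a fraction $(1+2^d)\eta\le\kappa/4$ of the edges carry the dominant label at both ends. Here we used $w\le3\ell$. So the $P_{\mathcal P}$-means of these cell densities are all within $\kappa/4$ of $0$, or all within $\kappa/4$ of $1/2$. Under $P_{\mathcal P}$ the cells are independent, and each density deviates from its mean by $\kappa/2$ with probability at most $2e^{-\kappa^2q/2}$. If fewer than $\kappa n^d/2$ points are untidy, then $N_\kappa\ge\kappa n^d$ requires at least $2^{-d-1}\kappa n^d$ such deviations.

In both cases $2^{-X/4}P_{\mathcal P}(N_\kappa\ge\kappa n^d)\le e^{-c_2qn^d}$ for large $w$, with $c_2=c_2(d,\kappa)>0$. Now \eqref{part} gives \eqref{H}.
\end{proof}

Let $\nu_t$ be the infinite-volume edge law on $\Z^d$ constructed in \cite{Cai}, the increasing limit of the laws $\mu_\Lambda$ on finite boxes $\Lambda$. Let $\rho(t)$ be its edge density.

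\begin{thm}\label{network}
Let $d\ge2$, $0<\eps\le1/20$ and $w\ge w_1(d,\eps)$.

(a) There is $t_c\in(0,\infty)$ such that $\rho(t)\ge1/2-\eps$ for $t<t_c$ and $\rho(t)\le\eps$ for $t>t_c$.

(b) For all large $n$ there is $t_n$ at which the model on the torus is $\eps$-bimodal between $0$ and $1/2$. At $t_n$ the network process has mixing time at least $c\exp(n^{d-1-\eps})$, for an absolute constant $c>0$.
\end{thm}
\begin{proof}
By Lemma \ref{check}, Theorem \ref{main} applies for every $t$.

(a) By monotonicity the limit $\nu_t$ does not depend on the sequence of boxes, so it is translation invariant. For an increasing local event $F$, the lattice condition gives $\nu_t(F\mid\text{edges outside }\Lambda)\ge\mu_\Lambda(F)$, and the right side increases to $\nu_t(F)$. So $\nu_t$ is tail trivial, hence ergodic.

Condition the torus measure on the absence of the $O(n^{d-1})$ edges that wrap around. The result is the model on a box, and by \eqref{edge} its cost is $O(1/n)$. Apply \eqref{pure} to it with $r$ fixed, and let $n\to\infty$. Blocks far from the boundary have laws converging to that under $\nu_t$, by monotonicity. So the density of an $r$-block under $\nu_t$ has mean distance at most $\eps$ from $\{0,1/2\}$. Letting $r\to\infty$, ergodicity gives $\dist(\rho(t),\{0,1/2\})\le\eps$.

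By \eqref{edge} and Holley's inequality, $\rho$ is nonincreasing, and $\rho(t)\to1/2$ as $t\to0$. On a box or a torus, $\mu(a)\le t^{-\rk(a)/2}\le t^{-|a|/(2\Delta)}$ for $t\ge1$. So the mean density tends to $0$ as $t\to\infty$, uniformly in the volume. This proves (a).

(b) Choose $t_n$ with mean density $1/4$, and apply Corollary \ref{bimodal}. In equilibrium, two successive edge configurations $A,A'$ are independent samples of the same product measure, given the node variables drawn between them. By Hoeffding's inequality their densities differ by $1/4$ or more with probability at most $2e^{-qn^d/32}$. With \eqref{tail} this gives
\[
P(\bar A\ge1/4>\bar A')\le2\exp(-n^{d-1-\eps})+2e^{-qn^d/32}.
\]
Both sides of the cut at density $1/4$ have probability at least $1/3$, so the conductance bound gives the claim.
\end{proof}

We close with two remarks. First, none of the three standing assumptions of Theorem \ref{main} can be dropped. In dimension one, the low-temperature Ising chain satisfies \eqref{H} but has no global order. Without translation invariance, one may remove the couplings of a low-temperature Ising model along a coarse grid. Without the lattice condition, one may multiply it by $\exp(-\eta M^2/L^d)$ with $\eta$ small. Both changes preserve \eqref{H}, and both make the density concentrate at $1/2$.

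Second, the constant $\kappa$ produced by our proof is extremely small. We therefore do not know whether Theorem \ref{ising}(b), with the two densities allowed to depend on $W$, holds for every $J>J_c$.

\end{document}
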